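# A Short Proof of Sublinear Regret for Online Markov Decision Processes with Kullback–Leibler Control Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent steers a random walk on a finite set. At each step it pays a state cost, which is not known in advance, and a Kullback–Leibler (KL) penalty for departing from given passive dynamics. Guan, Raginsky and Willett proved that the regret against uniformly ergodic stationary policies can be held to $O(T^{3/4+\epsilon})$. This paper gives a short proof of their theorem. The agent is made to return to its initial state at prescribed times, so that its cost and that of the comparison policy can both be related to one finite partition function. The first comparison is Hoeffding's lemma and the second is Jensen's inequality. No eigenvalue problem, sensitivity estimate, or mixing bound for the agent is needed. The strategy is explicit and efficient, and its regret is $O(T^{2/3}\log T)$.

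## I. Introduction

In online learning, an agent faces an arbitrary sequence of cost functions and tries to do nearly as well as the best fixed decision. Online Markov decision processes (MDPs), studied by Even-Dar et al. [2] and Yu et al. [3], add a state to this problem, so that each decision also affects later costs. The usual analysis first pretends that the agent is always in the steady state of its current policy. It then justifies this by showing that the policies change slowly and mix quickly. We show that both tasks can be avoided when the control cost is a KL divergence.

### A. Brief problem statement

In Todorov's control model [4], the agent chooses the distribution of its next state and is charged its divergence from the corresponding row of a passive kernel $P^*$. Guan, Raginsky and Willett [1] added state costs that vary arbitrarily and are disclosed after each move. Their main theorem asserts the existence of a strategy with regret $O(T^{3/4+\epsilon})$ against all stationary policies with a given contraction rate. This is the theorem we prove.

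### B. Our contribution and comparison with relevant literature

The proof in [1] uses stationary policies obtained from a Frobenius–Perron eigenvalue problem. It shows that the associated value functions are bounded and Lipschitz in the state cost, that the policies are uniformly ergodic, and that their invariant distributions move slowly. The only other proof known to us is due to Neu and Gómez [5]. They update the policy at every step and obtain the much better rate $O(\log^2 T)$, but their analysis needs the same four estimates.

Our rate lies between these two, and our contribution is the simpler argument. It differs from [1], [5] as follows:

1. The agent moves in *loops* that begin and end at its initial state. One loop has no effect on where the next begins, and its expected cost is given by an exact formula. None of the four estimates is needed.
2. Each loop is generated by finitely many matrix–vector products. The average-cost optimality equation plays no role.
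3. We do not use the assumption, made in both papers, that the Dobrushin coefficient of $P^*$ is less than one.

The ingredients have precedents. Closed walks through a base state, and connecting paths of a fixed length, were used for deterministic online MDPs by Arora et al. [6] and by Chandrasekaran and Tewari [7]. There the comparison policy itself runs around a short cycle, whereas our loops are long and approximate a stochastic policy. Marin Moreno et al. [8] study episodic problems in which a return to the initial distribution is imposed as a constraint.

The realization of a Gibbs distribution on paths by a backward recursion is standard in KL control [4], [9] and in online learning over paths [10]. Our telescoping bound is an instance of the logarithmic regret bound for following the leader under strongly convex losses [11]. We prove it directly by the usual exponential-weights calculation, and we handle the unknown horizon by the doubling trick [12, Ch. 2].

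### C. Organization of the paper

Section II states the problem and the theorem. Section III gives two propositions about a single loop. The strategy is defined in Section IV and analyzed in Section V, and Section VI concludes. The Appendix proves the two propositions.

### D. Notation

Let $\mathsf X$ be a finite set, $\mathcal M(\mathsf X)$ the set of Markov matrices on $\mathsf X$, and $\mathcal F$ the set of functions $\mathsf X\to[0,1]$. Distributions are row vectors and functions are column vectors, so $\mu f=\sum_x\mu(x)f(x)$. Logarithms are natural, $0\cdot\infty=0$, and
$$D(\mu\|\nu)=\sum_{x:\,\mu(x)>0}\mu(x)\log\frac{\mu(x)}{\nu(x)}\in[0,\infty].$$
For $\rho\in[0,1)$, let $\mathcal M_1^\rho(\mathsf X)$ consist of those $P\in\mathcal M(\mathsf X)$ with $\|\mu P-\nu P\|_1\le\rho\|\mu-\nu\|_1$ for all distributions $\mu,\nu$.

## II. Problem formulation and the main result

### A. The model

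A passive kernel $P^*\in\mathcal M(\mathsf X)$ and an initial state $X_1=x_1$ are given. At time $t$ the agent picks $P_t\in\mathcal M(\mathsf X)$, moves to $X_{t+1}\sim P_t(X_t,\cdot)$, and then learns $f_t\in\mathcal F$. It pays $c_t(X_t,P_t)$, where
$$c_t(x,P)=f_t(x)+D_P(x),\qquad D_P(x)=D\big(P(x,\cdot)\,\|\,P^*(x,\cdot)\big).$$

### B. Strategies and regret

A *strategy* specifies each $P_t$ as a function of $f_1,\dots,f_{t-1}$. Its *regret* against $P\in\mathcal M(\mathsf X)$ is
$$R_T(P)=\sum_{t=1}^T c_t(X_t,P_t)-\sum_{t=1}^T\nu_t(f_t+D_P),$$
where $\nu_t=\delta_{x_1}P^{t-1}$ is the distribution at time $t$ of the chain that follows $P$ from $x_1$. A strategy is *Hannan-consistent* with respect to a class of policies if the supremum of $\mathbb E R_T(P)/T$, over that class and over all cost sequences, has limit superior at most zero.

**Assumption 0 (Oblivious environment).** The state costs do not depend on the states visited by the agent.

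We may therefore treat $f_1,f_2,\dots$ as a fixed sequence.

### C. The main result

**Assumption 1 (Irreducibility and aperiodicity).** There is an integer $r\ge1$ such that $\theta=\min_{x,y}(P^*)^r(x,y)>0$.

On a finite state space, this is equivalent to $P^*$ being irreducible and aperiodic [13, Thm. 1.4]. The passive dynamics enter our bound only through
$$b=r+\log(1/\theta)\ge r\ge 1.$$

**Theorem 1.** *Under Assumptions 0 and 1, there is a strategy such that, for all $T\ge1$ and all $\rho\in[0,1)$,*
$$\sup_{P\in\mathcal M_1^\rho(\mathsf X)}\ \sup_{f_1,\dots,f_T\in\mathcal F}\mathbb E R_T(P)\le 32\,b^2\,T^{2/3}(1+\log T)+\frac{2}{1-\rho}.\tag{1}$$
*In particular, the left-hand side divided by $T$ is $O(T^{-1/4+\epsilon})$ for every $\epsilon>0$, and the strategy is Hannan-consistent with respect to $\mathcal M_1^\rho(\mathsf X)$.*

**Remark 1.** This contains Theorem 1 of [1]. The strategy does not depend on $T$, $\rho$ or $\epsilon$, and the implied constant depends only on $P^*$ and $\rho$.

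## III. Preliminaries

### A. Loop policies

Fix an integer $n\ge2r$. A *loop* is a path $\omega\in\mathsf X^{n+1}$ with $\omega_1=\omega_{n+1}=x_1$. For a list of state costs $g=(g_1,\dots,g_n)\in\mathcal F^n$, put
$$g(\omega)=\sum_{i=1}^n g_i(\omega_i),\qquad W(\omega)=\prod_{i=1}^nP^*(\omega_i,\omega_{i+1}),\qquad A_i(x,y)=e^{-g_i(x)}P^*(x,y).$$
Define the *free energy* $\Phi(g)$ by
$$e^{-\Phi(g)}=\sum_{\text{loops }\omega}W(\omega)e^{-g(\omega)}=(A_1\cdots A_n)(x_1,x_1).\tag{2}$$
Entrywise, $A_i\ge e^{-1}P^*$, and $(P^*)^j=(P^*)^{j-r}(P^*)^r\ge\theta$ for $j\ge r$. Hence
$$\text{a product of } j\ge r\text{ of the matrices }A_i\text{ has all entries at least }e^{-j}\theta.\tag{3}$$
In particular, $\Phi(g)\le n+b$.

Let $V_{n+1}$ be the indicator function of $x_1$, and let $V_i=A_iV_{i+1}$ for $i=n,\dots,1$. The *loop policy for $g$* starts at $x_1$ and uses at its $i$th step the Markov kernel
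$$P^g_i(x,y)=\frac{A_i(x,y)V_{i+1}(y)}{V_i(x)},\qquad i=1,\dots,n.\tag{4}$$
If $V_i(x)=0$, we set $P_i^g(x,\cdot)=P^*(x,\cdot)$. Write $L(g,u)$ for the expected total cost of these $n$ steps, control cost included, when the actual state costs are $u\in\mathcal F^n$.

### B. Two properties of the free energy

The first property bounds the cost of a loop policy from above.

**Proposition 1.** *Let $g,u\in\mathcal F^n$. The loop policy for $g$ ends at $x_1$ with probability one, and $L(g,u)\le2n+b$. Moreover, if $k\ge1$ and $g'=g+(u-g)/k$, then*
$$L(g,u)\le k\,\Phi(g')-(k-1)\,\Phi(g)+\frac{n^2}{2k}.\tag{5}$$

*Proof:* Appendix A. ∎

The second bounds the cost of a stationary policy from below, wherever it starts and ends.

**Proposition 2.** *Let $Y_1,Y_2,\dots$ be a Markov chain with any kernel $P\in\mathcal M(\mathsf X)$ and any initial distribution. Then, for every $g\in\mathcal F^n$,*
$$\Phi(g)\le 2b+\sum_{i=1}^n\mathbb E\big[g_i(Y_i)+D_P(Y_i)\big].\tag{6}$$

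*Proof:* Appendix B. ∎

## IV. The proposed strategy

Time is divided into phases. Phase $m$ consists of $4^m$ loops, each of length $2^mr$. In each loop, the agent uses the loop policy for the average of the cost lists seen in the earlier loops of that phase.

> for $m=1,2,\dots$
>
> &emsp;set $n=2^mr$ and $g^{(0)}=0\in\mathcal F^n$
>
> &emsp;for $k=1,\dots,4^m$
>
> &emsp;&emsp;run the loop policy for $g^{(k-1)}$ during the next $n$ steps
>
> &emsp;&emsp;let $u^{(k)}\in\mathcal F^n$ be the list of state costs revealed in these steps
>
> &emsp;&emsp;set $g^{(k)}=g^{(k-1)}+\big(u^{(k)}-g^{(k-1)}\big)/k$

Thus $g^{(k)}=(u^{(1)}+\dots+u^{(k)})/k$. By Proposition 1, every loop starts at $x_1$. Each kernel is a function of past state costs only, so this is a strategy in the sense of Section II-B. A loop of length $n$ requires $n$ matrix–vector products, which amounts to $O(|\mathsf X|^2)$ arithmetic operations per step.

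## V. Proof of Theorem 1

### A. The main idea

All loops of a phase start at the same state, so the same function $\Phi$ appears in (5) for each of them, and the bounds telescope. Over $K$ loops, learning therefore costs $O(n^2\log K)$. By (6), the obligation to return costs at most $2b$ per loop. Taking $K$ of order $n^2$ balances these two terms up to the logarithm.

### B. Details

Fix $T$, the state costs, and $P\in\mathcal M_1^\rho(\mathsf X)$ with invariant distribution $\pi$. We may assume that $\nu_tD_P<\infty$ for all $t\le T$, since otherwise the regret is $-\infty$.

In Steps 1 and 2 we consider a phase $m$ in which $K\ge1$ loops have been completed by time $T$. Let $n=2^mr$, and let $\mathcal T$ be the set of the $Kn$ time steps in these loops.

**Step 1: The cost of the agent.** Apply (5) with $g=g^{(k-1)}$, $u=u^{(k)}$ and $g'=g^{(k)}$, and sum over $k=1,\dots,K$:
$$\mathbb E\sum_{t\in\mathcal T}c_t(X_t,P_t)\le K\,\Phi(g^{(K)})+\frac{n^2}{2}(1+\log K).\tag{7}$$

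**Step 2: The cost of the comparison policy.** If $t\in\mathcal T$ is the $i$th step of its loop, write $\bar f_t=g^{(K)}_i$. Apply (6) with $g=g^{(K)}$ to the comparison chain during each of the $K$ loops, and sum:
$$K\,\Phi(g^{(K)})\le2bK+\sum_{t\in\mathcal T}\nu_t(\bar f_t+D_P).$$
Averaging preserves sums, so $\sum_{t\in\mathcal T}(\bar f_t-f_t)=0$. Since $|\bar f_t-f_t|\le1$, it follows that
$$\sum_{t\in\mathcal T}\nu_t(\bar f_t-f_t)=\sum_{t\in\mathcal T}(\nu_t-\pi)(\bar f_t-f_t)\le\sum_{t\in\mathcal T}\|\nu_t-\pi\|_1 .$$
Together with (7), these two displays show that the steps in $\mathcal T$ contribute at most
$$2bK+\frac{n^2}{2}(1+\log K)+\sum_{t\in\mathcal T}\|\nu_t-\pi\|_1\tag{8}$$
to the expected regret. As $K\le4^m$ and $n\le2^mb$, the first two terms add up to at most $4b^2m4^m$.

**Step 3: Summing over phases.** Let $T$ lie in phase $M$. At most one loop is unfinished at time $T$; complete it with zero state costs. All one-step costs are nonnegative, so by Proposition 1 this loop contributes at most $2^{M+1}r+b\le2b4^M$ to the expected regret. We also have
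$$2b4^M+\sum_{m=1}^M4b^2m4^m\le8b^2M4^M.$$
Phase $m$ lasts $8^mr$ steps, so $T\ge8^{M-1}$. This gives $4^M\le4T^{2/3}$ and $M\le1+\log T$. Adding up (8) and the unfinished loop, we obtain
$$\mathbb E R_T(P)\le32\,b^2\,T^{2/3}(1+\log T)+\sum_{t=1}^T\|\nu_t-\pi\|_1.\tag{9}$$
Finally, $\|\nu_t-\pi\|_1=\|\delta_{x_1}P^{t-1}-\pi P^{t-1}\|_1\le2\rho^{t-1}$, which proves (1). ∎

**Remark 2.** The contractivity of $P$ and the invariance of $\pi$ were used only in the last line. Thus (9) holds for every $P\in\mathcal M(\mathsf X)$ and every distribution $\pi$.

**Remark 3.** The strategy can also be made independent of $x_1$. Base the loops at any fixed state $x^\circ$, and precede the first phase by $r$ steps of the kernels (4) with $n=r$ and $g=0$. Here $V_1\ge\theta$ everywhere, so the calculation in Appendix A shows that these steps lead from any state to $x^\circ$ at expected cost at most $r+\log(1/\theta)$. Since Proposition 2 allows any initial distribution, the bound (1) increases by at most $b$.

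## VI. Conclusion and future work

Under a KL control cost, the agent can reach a prescribed state at a prescribed time for a bounded price. This splits the online MDP into repetitions of one finite-horizon problem, and the theorem of [1] then follows from two elementary inequalities for a partition function.

The argument does not recover the polylogarithmic rate of [5], because it pays a constant for every loop. It also bounds the fluctuation of the cost of a loop by its range, which produces the factor $n^2$ in (5). A variance estimate might improve the exponent $2/3$, though it would presumably require a mixing analysis of the loop policies.

## Appendix

### A. Proof of Proposition 1

Let $\omega$ be the path of the loop policy for $g$. We have $V_1(x_1)=e^{-\Phi(g)}>0$, and from a state with $V_i>0$ the kernel (4) moves only to states with $V_{i+1}>0$. Hence $V_{n+1}(\omega_{n+1})>0$ almost surely, which means that $\omega$ is a loop.

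The factors $V_i$ cancel along the path, so each loop has probability
$$Q(\omega)=\prod_{i=1}^nP^g_i(\omega_i,\omega_{i+1})=W(\omega)\,e^{\Phi(g)-g(\omega)}.\tag{10}$$
(If $W(\omega)>0$, then all the $V_i(\omega_i)$ are positive. If $W(\omega)=0$, then both sides vanish.)

Conditioning on $\omega_i$ shows that the expected control cost of step $i$ is $\mathbb E\log\big[P_i^g(\omega_i,\omega_{i+1})/P^*(\omega_i,\omega_{i+1})\big]$. These terms sum to $\mathbb E\log[Q(\omega)/W(\omega)]=\Phi(g)-\mathbb E\,g(\omega)$. Setting $\Delta=u(\omega)-g(\omega)\in[-n,n]$, we get
$$L(g,u)=\Phi(g)+\mathbb E\Delta.\tag{11}$$
In particular, $L(g,u)\le2n+b$.

Hoeffding's lemma [12, Lemma A.1] states that $\log\mathbb E e^{\xi}\le\mathbb E\xi+a^2/2$ for any random variable $\xi$ with values in $[-a,a]$. By (2), (10) and this lemma,
$$\Phi(g)-\Phi(g')=\log\mathbb E\,e^{-\Delta/k}\le-\frac{\mathbb E\Delta}{k}+\frac{n^2}{2k^2}.$$
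Therefore $\mathbb E\Delta\le k\Phi(g')-k\Phi(g)+n^2/(2k)$. Substituting this into (11) gives (5). ∎

### B. Proof of Proposition 2

We may assume that the right-hand side of (6) is finite. By (3), the product of the first $r$ matrices in (2) has all entries at least $e^{-b}$, and so does the product of the last $r$. Hence
$$e^{2b-\Phi(g)}\ \ge\sum_{y_{r+1},\dots,y_{n-r+1}}\ \prod_{i=r+1}^{n-r}A_i(y_i,y_{i+1})\ \ge\ \mathbb E\prod_{i=r+1}^{n-r}\frac{A_i(Y_i,Y_{i+1})}{P(Y_i,Y_{i+1})}.$$
The second inequality holds because the expectation is the same sum, restricted to the paths that $P$ can follow, with each term multiplied by $\Pr\{Y_{r+1}=y_{r+1}\}\le1$. Taking logarithms and applying Jensen's inequality,
$$\Phi(g)-2b\le\sum_{i=r+1}^{n-r}\mathbb E\log\frac{P(Y_i,Y_{i+1})}{A_i(Y_i,Y_{i+1})}=\sum_{i=r+1}^{n-r}\mathbb E\big[g_i(Y_i)+D_P(Y_i)\big].$$
The remaining $2r$ terms of the sum in (6) are nonnegative. ∎
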